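\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\CO}{C_{\mathcal O}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OptLP}{\text{Opt-LP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Incentivized Information Acquisition Revisited:\\ A Short Regret Proof for OSRL-UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wu, Wu and Yang (2023) showed that their OSRL-UCB algorithm learns an optimal scoring rule with regret $\tilde O(K^2\CO T^{2/3})$ against an agent with $K$ actions and $\CO$ possible observations. We give a short, self-contained proof of this theorem, for the same algorithm, parameters and assumptions. The proof follows one bounded counter and shows that, when the estimates are accurate, each iteration either raises the counter or is nearly optimal. This replaces the classification of binary searches, the cycle argument and the inductive graph game of the original analysis. The only outside result used is Hoeffding's inequality. The argument also sharpens the bound to $\tilde O((K+\CO)T^{2/3})$.
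\end{abstract}

\section{Introduction}

A decision maker who buys a forecast has to decide how to pay for it. A retailer who hires an analyst to predict demand, for instance, can reward the prediction according to the sales that follow. The analyst then works as hard as this reward justifies. If the retailer knows neither what each research method costs nor what it reveals, she must find a good reward by trial.

\citet{chen2023} model this as a repeated game between a principal, who offers proper scoring rules, and an agent, who chooses among $K$ actions. Their algorithm, OSRL-UCB, selects a target action and a rule by optimistic linear programming, and mixes that rule with one known to induce the target. If the agent still chooses another action, it runs a binary search for the point where the response changes. Their main theorem bounds the regret by $\tilde O(K^2\CO T^{2/3})$.

The hard part of their proof is to count the searches. They single out \emph{essential} searches and, among these, \emph{critical} ones. They show that the critical searches form a forest on the actions. They count the other essential searches through a weight-placing game on a graph, solved by induction on the number of vertices. A separate summation of confidence radii handles the rounds in which the target is played. We ask:
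\begin{center}
\emph{Can one direct count account for the regret of OSRL-UCB?}
\end{center}

It can. Our counter records the first $N$ plays of each action, and each pair of actions that have been seen as responses to two nearly equal rules. It never exceeds $KN+K^2$. Suppose the estimates are accurate and an iteration leaves the counter unchanged. A search in that iteration would end between two well-sampled actions whose pair is already recorded. For such a pair, the mixing step makes the agent strictly prefer the target, so there was no search. The target was therefore played and is well sampled, and optimism makes the round nearly optimal.

The forest argument is unnecessary because we can afford one search for every pair of actions. That argument reduces about $K^2$ searches to $K$, but it uses up a factor $K$ of the mixing weight in adding errors along a path. Without it, the threshold $N$ can be $K^2$ times smaller. This is why the shorter proof also gives a better bound.

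\subsection{Related Work}

\paragraph{Online Information Acquisition.}
The model, the algorithm and the $T^{2/3}$ guarantee are due to \citet{chen2023}. So are the optimism calculation in Lemma~\ref{lem:lp} and the idea that mixing absorbs a small violation of the incentive constraints; we prove both in the form needed here. \citet{cacciamani2024} obtain $\tilde O(T^{2/3})$ regret with several agents by an algorithm that explores and then commits, and that takes the oracle's margin as input. \citet{wang2025} keep the linear program and the binary search but change the radii and the mixing weights. They identify a $\zeta$-optimal rule from $\tilde O(KM\zeta^{-2})$ samples, where $M$ is the number of possible beliefs. Our term $KN$ has the same form.

\paragraph{Learning Contracts.}
\citet{zhu2022} study online contract design with hidden actions. With observed actions, \citet{wu2024} obtain $\tilde O(T^{2/3})$ regret through a phase of uniform exploration. These works and the two later works above analyze other algorithms. The original proof is the only regret analysis of OSRL-UCB that we know.

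\paragraph{Counting Arguments for Optimism.}
Showing that each step is either nearly optimal or one of boundedly many learning steps is the explore-or-exploit method of \citet{kearns2002} and \citet{brafman2002}. What we add is a counter for which this alternative also covers the binary searches. Lemma~\ref{lem:conc} combines the usual $\ell_1$ deviation bound \citep{weissman2003} with a standard device from the analysis of UCB, in which a small slack makes a union bound over sample sizes summable \citep[Chapter~8]{lattimore2020}.

\section{The Information Acquisition Model}

We recall the setting in which \citet{chen2023} define regret.

\paragraph{Information Structure.}
Action $k\in[K]$ costs the agent $c_k$ and produces a hidden state $\omega\in\Omega$ together with one of $\CO$ observations. The agent's posterior belief $\sigma\in\Delta(\Omega)$ thus lies in a set $\Sigma$ of size $M\le K\CO$. Let $q_k$ be its law under action $k$. The principal knows neither $c_k$ nor $q_k$. We write $\ip qf=\sum_{\sigma\in\Sigma}q(\sigma)f(\sigma)$.

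\paragraph{Proper Scoring Rules.}
A scoring rule pays $S(\hat\sigma,\omega)$ for report $\hat\sigma$ in state $\omega$. It is proper if a truthful report maximizes the expected payment. Let $\cS$ be the convex set of proper rules with values in $[0,B_S]$. Under such a rule the agent reports $\sigma$ and expects to receive $S(\sigma)=\EE_{\omega\sim\sigma}S(\sigma,\omega)$. The principal's best decision given $\sigma$ has a known expected utility $u(\sigma)\in[-B_u,B_u]$. Put $B=B_S+B_u$.

The agent's gain from choosing $i$ over $j$ is
\[
D_{ij}(S)=\ip{q_i-q_j}{S}-(c_i-c_j),
\]
and $i$ is a best response to $S$ if $D_{ij}(S)\ge0$ for all $j$. The function $D_{ij}$ is affine and satisfies
\begin{equation}\label{eq:lip}
|D_{ij}(S)-D_{ij}(S')|\le2\|S-S'\|_\infty .
\end{equation}

\paragraph{Online Learning.}
In round $t$ the principal announces $S_t\in\cS$. She observes a best response $k_t$, with ties broken arbitrarily, and a fresh belief $\sigma_t\sim q_{k_t}$. Let $h^*$ be the supremum of $\ip{q_k}{u-S}$ over all $S\in\cS$ and all best responses $k$ to $S$. The regret is
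\[
\Reg(T)=\EE\sum_{t=1}^T\Delta_t,\qquad\text{where}\quad \Delta_t=h^*-\ip{q_{k_t}}{u-S_t}\le2B .
\]

\section{The OSRL-UCB Algorithm}

This section restates the assumption and the algorithm of \citet{chen2023}.

\subsection{Oracle for Action Awareness}

\begin{assumption}[Action-informed oracle]\label{asp}
The principal is given rules $\tilde S_1,\dots,\tilde S_K\in\cS$ such that, for some $\varepsilon>0$, we have $D_{kj}(\tilde S_k)>\varepsilon$ whenever $j\ne k$.
\end{assumption}

If $K\ge2$, then \eqref{eq:lip} gives $2\varepsilon<D_{12}(\tilde S_1)-D_{12}(\tilde S_2)\le2B_S$. If $K=1$, the condition is empty and we set $\varepsilon=B_S$. In both cases $\varepsilon\le B_S$.

\subsection{OSRL-UCB Algorithm}

All quantities below are computed from the rounds before $t$. We omit the superscript $t$ when it is clear.

\paragraph{Belief Distributions.}
Let $n_k^t$ be the number of plays of $k$, and let $\hat q_k$ be the empirical law of the beliefs reported in those plays. Set
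\[
I^t(k)=\sqrt{2\log(K2^Mt)/n_k^t},\qquad r(i,j)=B_S\big(I(i)+I(j)\big).
\]

\paragraph{Cost Differences.}
For $i\ne j$, set
\begin{gather*}
C_+(i,j)=\min_{\tau<t:\,k_\tau=i}\ip{\hat q_i-\hat q_j}{S_\tau}+r(i,j),\qquad
C_-(i,j)=\max_{\tau<t:\,k_\tau=j}\ip{\hat q_i-\hat q_j}{S_\tau}-r(i,j),\\
\theta=\tfrac12(C_++C_-),\qquad \varphi=\tfrac12\max\{C_+-C_-,0\}.
\end{gather*}
Take a shortest path from $i$ to $j$ in the complete graph on $[K]$ with edge lengths $\varphi$. Let $\hat C(i,j)$ and $I_c(i,j)$ be the sums of $\theta$ and of $\varphi$ along this path.

\paragraph{The Optimistic Program.}
For each action $k$, the program $\OptLP_k$ is
\begin{equation}\label{eq:lp}
\begin{aligned}
\max_{S\in\cS,\ v\in\mathbb R}\quad&\ip{\hat q_k}{u}+B_uI(k)-v\\
\text{s.t.}\quad&|v-\ip{\hat q_k}{S}|\le B_SI(k),\\
&v-\ip{\hat q_j}{S}\ge\hat C(k,j)-I_c(k,j)-B_SI(j)\qquad\forall j\ne k.
\end{aligned}
\end{equation}
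An infeasible program returns $\tilde S_k$ and a default value, which plays no role in our proof.

\begin{algorithm}[H]
\caption{OSRL-UCB \citep{chen2023}}\label{alg}
\begin{algorithmic}[1]
\STATE Announce $\tilde S_1,\dots,\tilde S_K$ in the first $K$ rounds.
\LOOP
\STATE Let $t$ be the next round. Solve $\OptLP_k$ for every $k$.
\STATE Let the target $k_t^*$ be an action of largest value, and let $S_t^*$ be the rule returned by its program.
\STATE Announce $S_t=(1-\alpha_t)S_t^*+\alpha_t\tilde S_{k_t^*}$ and observe $k_t$.
\IF{$k_t\ne k_t^*$}
\STATE Set $\lambda_-\gets0$, $\lambda_+\gets1$ and $i\gets k_t$.
\WHILE{$\lambda_+-\lambda_-\ge\min\{I^t(i),I^t(k_t^*)\}$}
\STATE In a new round, announce $(1-\lambda)S_t+\lambda\tilde S_{k_t^*}$ with $\lambda=(\lambda_-+\lambda_+)/2$. Let $i$ be the response.
\STATE Set $\lambda_+\gets\lambda$ if $i=k_t^*$, and $\lambda_-\gets\lambda$ otherwise.
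\ENDWHILE
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Line~1 makes explicit the initial trial of the oracle rules, which \citet{chen2023} describe in their text and which is needed for the estimates to be defined. In their stopping test, the action $i$ can be read either as the latest response or as the response that triggered the search. Our proof covers both readings.

\section{Theoretical Results}

\begin{theorem}[Regret for OSRL-UCB]\label{thm}
Let $L=\log(K2^MT)$ and $H=2+\frac12\log_2T$. Under Assumption~\ref{asp}, for any fixed weights $1\ge\alpha_1\ge\dots\ge\alpha_T>0$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:general}
\Reg(T)\le2B\sum_{t=1}^T\alpha_t+2BH\left(K^2+\frac{600B_S^2KL}{\varepsilon^2\alpha_T^2}\right).
\end{equation}
For $\alpha_t=\min\{Kt^{-1/3},1\}$, it satisfies
\begin{equation}\label{eq:main}
\Reg(T)=\tilde O\Big((B_S+B_u)\big(K+B_S^2\varepsilon^{-2}\CO\big)T^{2/3}\Big),
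\end{equation}
where $\tilde O$ hides only absolute constants and logarithmic factors in $K$ and $T$.
\end{theorem}
\begin{proof}
See \S\ref{sec:proof}.
\end{proof}

Since $\varepsilon\le B_S$, we have $K+B_S^2\varepsilon^{-2}\CO\le2B_S^2\varepsilon^{-2}K^2\CO$. Hence \eqref{eq:main} implies
\[
\Reg(T)=\tilde O\big((B_S+B_u)B_S^2\varepsilon^{-2}K^2\CO T^{2/3}\big),
\]
which is Theorem~4.1 of \citet{chen2023}. As in their result, the bound does not involve $|\Omega|$ and the algorithm does not need to know $\varepsilon$.

The proof also supplies two details that the original analysis passes over. The sample size $n_k^t$ depends on the data, so a concentration bound for a fixed sample size does not apply directly. Lemma~\ref{lem:conc} handles this without enlarging the algorithm's radii. Also, a short search can stop before the target has been played. Lemma~\ref{lem:key} excludes this in the one case where it matters.

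\section{Conclusion}

The regret bound for OSRL-UCB follows from counting the early plays of each action and the pairs of actions seen at nearby rules. The same count removes a factor $K^2$ from the cost of the searches. We do not address whether the resulting bound is optimal.

\begin{thebibliography}{10}

\bibitem[Brafman and Tennenholtz(2002)]{brafman2002}
R.~I. Brafman and M.~Tennenholtz (2002).
R-max: A general polynomial time algorithm for near-optimal reinforcement learning.
\emph{Journal of Machine Learning Research}, 3, 213--231.

\bibitem[Cacciamani et~al.(2024)]{cacciamani2024}
F.~Cacciamani, M.~Castiglioni and N.~Gatti (2024).
Online information acquisition: Hiring multiple agents.
\emph{ICLR}. arXiv:2307.06210.

\bibitem[Chen et~al.(2023)]{chen2023}
S.~Chen, J.~Wu, Y.~Wu and Z.~Yang (2023).
Learning to incentivize information acquisition: Proper scoring rules meet principal-agent model.
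\emph{ICML}, PMLR 202, 5194--5218. arXiv:2303.08613.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58, 13--30.

\bibitem[Kearns and Singh(2002)]{kearns2002}
M.~Kearns and S.~Singh (2002).
Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49, 209--232.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari (2020).
\emph{Bandit Algorithms}. Cambridge University Press.

\bibitem[Wang et~al.(2025)]{wang2025}
Z.~Wang, C.~Li and H.~Wang (2025).
Provably efficient algorithm for best scoring rule identification in online principal-agent information acquisition.
\emph{ICML}. arXiv:2505.17379.

\bibitem[Weissman et~al.(2003)]{weissman2003}
T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u and M.~J. Weinberger (2003).
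Inequalities for the $L_1$ deviation of the empirical distribution.
Technical report, Hewlett-Packard Laboratories.

\bibitem[Wu et~al.(2024)]{wu2024}
J.~Wu, S.~Chen, M.~Wang, H.~Wang and H.~Xu (2024).
Contractual reinforcement learning: Pulling arms with invisible hands.
arXiv:2407.01458.

\bibitem[Zhu et~al.(2022)]{zhu2022}
B.~Zhu, S.~Bates, Z.~Yang, Y.~Wang, J.~Jiao and M.~I. Jordan (2022).
The sample complexity of online contract design.
arXiv:2211.05732.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

Set
\[
\delta=\frac{\varepsilon\alpha_T}{10B_S}\le\frac{\alpha_T}{10},\qquad N=\lceil2L/\delta^2\rceil .
\]
An \emph{episode} is one of the first $K$ rounds, or one pass through the main loop. We consider the episodes that start by round $T$ and let the last one run to completion, which does not affect the first $T$ rounds. Every radius used is at least $T^{-1/2}$ and every search step halves $\lambda_+-\lambda_-$, so an episode has at most $H$ rounds.

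\paragraph{The counter.}
Call a pair of distinct actions $\{i,j\}$ \emph{bracketed} at time $t$ if there are rounds $\tau,\tau'<t$ with $k_\tau=i$, $k_{\tau'}=j$ and $\|S_\tau-S_{\tau'}\|_\infty\le B_S\delta$. Define
\[
\Phi_t=\sum_{k=1}^K\min\{n_k^t,N\}+\#\{\text{pairs bracketed at time }t\}.
\]
This is a nondecreasing integer between $0$ and $KN+K^2$. Hence at most $KN+K^2$ episodes raise it, and the first $K$ episodes are among them.

For $K<t\le T$, let $\cE_t$ be the event that, for all $k\in[K]$ and $S\in\cS$,
\begin{equation}\label{eq:good}
|\ip{\hat q_k^t-q_k}{S}|\le B_SI^t(k)\qquad\text{and}\qquad|\ip{\hat q_k^t-q_k}{u}|\le B_u\big(I^t(k)+\delta\big).
\end{equation}
We use three lemmas, proved in the subsections below. The third is the main step.

\begin{lemma}[Concentration]\label{lem:conc}
$\PP(\cE_t^c)\le3/(\delta^2t)$.
\end{lemma}

\begin{lemma}[Optimism and near feasibility]\label{lem:lp}
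Suppose an episode starts at $t>K$ with target $k$, and $\cE_t$ holds. Then for all $j\ne k$,
\[
h^*-\ip{q_k}{u-S_t^*}\le2B\big(I(k)+\delta\big)\qquad\text{and}\qquad D_{kj}(S_t^*)\ge-2\varphi(k,j)-2r(k,j).
\]
\end{lemma}

\begin{lemma}[Explore or exploit]\label{lem:key}
Suppose an episode starts at $t>K$, the event $\cE_t$ holds, and the episode does not raise $\Phi$. Then the episode consists of round $t$ alone, and $\Delta_t\le2B\alpha_t$.
\end{lemma}

\paragraph{Bounding the regret.}
The episodes covered by Lemma~\ref{lem:key} cost at most $2B\sum_t\alpha_t$ in total. Every other episode costs at most $2BH$, and either raises $\Phi$ or starts at a round $t$ where $\cE_t$ fails. By Lemma~\ref{lem:conc}, the expected number of these is at most
\[
KN+K^2+3\delta^{-2}\log T\le K^2+6KL\delta^{-2}.
\]
This proves \eqref{eq:general}.

Now let $\alpha_t=\min\{Kt^{-1/3},1\}$. If $T\le K^3$, then $\Reg(T)\le2BT\le2BKT^{2/3}$. Otherwise $\alpha_T=KT^{-1/3}$, and since $M\le K\CO$,
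\[
\sum_{t=1}^T\alpha_t\le\tfrac32KT^{2/3},\qquad K^2\le T^{2/3},\qquad\frac{KL}{\alpha_T^2}=\frac LK\,T^{2/3}\le\big(\CO+\log(KT)\big)T^{2/3}.
\]
Substituting in \eqref{eq:general} gives \eqref{eq:main}. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}

Subtracting the constant $B_S/2$ from $S$ shows that $|\ip{\hat q_k-q_k}{S}|\le\frac12B_S\|\hat q_k-q_k\|_1$. So \eqref{eq:good} holds whenever
\[
\|\hat q_k-q_k\|_1\le I(k)+\min\{I(k),\delta\}\qquad\text{for all }k.
\]
We may draw in advance an i.i.d.\ sequence from each $q_k$ and reveal one term at each play of $k$. Let $\hat q_{k,n}$ be the empirical law of the first $n$ terms. By \citet{hoeffding1963}, an average of $n$ independent $[0,1]$-valued variables exceeds its mean by $y>0$ with probability at most $e^{-2ny^2}$. Since $\|\hat q_{k,n}-q_k\|_1=2\max_{A\subseteq\Sigma}(\hat q_{k,n}(A)-q_k(A))$, it follows that
\[
\PP(\|\hat q_{k,n}-q_k\|_1>x)\le2^Me^{-nx^2/2}.
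\]
Take $x=\rho_n+\min\{\rho_n,\delta\}$ with $\rho_n=\sqrt{2\log(K2^Mt)/n}$. Then $x^2\ge\rho_n^2+\min\{\rho_n^2,\delta^2\}$ and $e^{-n\rho_n^2/2}=1/(K2^Mt)\le1/t$. A union bound over $k\in[K]$ and $n\le t$ gives
\[
\PP(\cE_t^c)\le\frac1t\sum_{n=1}^t\Big(\frac1t+e^{-n\delta^2/2}\Big)\le\frac1t\Big(1+\frac2{\delta^2}\Big)\le\frac3{\delta^2t},
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:lp}}

If $k_\tau=i$, then $\ip{q_i-q_j}{S_\tau}\ge c_i-c_j$, and if $k_\tau=j$, the reverse inequality holds. By \eqref{eq:good}, therefore, $C_-(i,j)\le c_i-c_j\le C_+(i,j)$, that is, $|\theta(i,j)-(c_i-c_j)|\le\varphi(i,j)$. Cost differences telescope along a path, and a single edge is a path. Hence
\begin{equation}\label{eq:cost}
|\hat C(i,j)-(c_i-c_j)|\le I_c(i,j)\le\varphi(i,j).
\end{equation}

Let $i$ be a best response to some $S\in\cS$. By \eqref{eq:good} and \eqref{eq:cost}, the pair $(S,\ip{q_i}{S})$ is feasible for $\OptLP_i$ and has objective at least $\ip{q_i}{u-S}-B_u\delta$. So every program is feasible (take $S=\tilde S_i$), and the largest value is at least $h^*-B_u\delta$.

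This largest value is attained by a solution $(S_t^*,v)$ of $\OptLP_k$. The first constraint and \eqref{eq:good} give $|v-\ip{q_k}{S_t^*}|\le2B_SI(k)$. Using this and \eqref{eq:good} in the objective and in the second constraint, we get
\begin{gather*}
h^*-B_u\delta\le\ip{\hat q_k}{u}+B_uI(k)-v\le\ip{q_k}{u-S_t^*}+2BI(k)+B_u\delta,\\
\ip{q_k-q_j}{S_t^*}\ge\hat C(k,j)-I_c(k,j)-2r(k,j)\ge c_k-c_j-2\varphi(k,j)-2r(k,j),
\end{gather*}
where the last step is \eqref{eq:cost}. These give the two claims. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

Let $k$ be the target. All estimates refer to the starting round $t$. Since $\Phi$ does not rise,
\begin{equation}\label{eq:known}
\text{every action $i$ played in the episode has $n_i^t\ge N$, and hence $I(i)\le\delta$.}
\end{equation}

Suppose that $k_t\ne k$. Let $S^-$ and $S^+$ be the rules $(1-\lambda)S_t+\lambda\tilde S_k$ at the final values $\lambda=\lambda_-$ and $\lambda=\lambda_+$. The rule $S^-$ was announced in this episode and drew a response $j\ne k$, so
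\begin{equation}\label{eq:refuse}
D_{kj}(S^-)\le0 .
\end{equation}
The stopping test and \eqref{eq:known} give $\lambda_+-\lambda_-<\delta$, so $\|S^+-S^-\|_\infty\le B_S\delta$. By \eqref{eq:lip}, $D_{kj}(S^+)\le2B_S\delta<\varepsilon$, and thus $S^+\ne\tilde S_k$. So $\lambda_+$ was updated, which means that $S^+$ was announced in this episode and drew the response $k$.

Both $j$ and $k$ were played, so $r(k,j)\le2B_S\delta$ by \eqref{eq:known}. Moreover, $S^+$ and $S^-$ bracket the pair $\{k,j\}$. Since $\Phi$ does not rise, this pair was already bracketed at time $t$, say by rounds $\tau,\tau'<t$ with responses $k$ and $j$. Using these two rounds in the definitions of $C_+$ and $C_-$ gives
\[
2\varphi(k,j)\le|\ip{\hat q_k-\hat q_j}{S_\tau-S_{\tau'}}|+2r(k,j)\le6B_S\delta .
\]
Lemma~\ref{lem:lp} now yields $D_{kj}(S_t^*)\ge-10B_S\delta=-\varepsilon\alpha_T$. But $S^-=(1-\beta)S_t^*+\beta\tilde S_k$ for some $\beta\in[\alpha_t,1]$, so Assumption~\ref{asp} gives
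\[
D_{kj}(S^-)>-(1-\beta)\varepsilon\alpha_T+\beta\varepsilon\ge0 .
\]
This contradicts \eqref{eq:refuse}.

Hence $k_t=k$, the episode has one round, and $I(k)\le\delta$ by \eqref{eq:known}. Finally, Lemma~\ref{lem:lp} and $\delta\le\alpha_t/10$ give
\[
\Delta_t=h^*-\ip{q_k}{u-S_t^*}+\alpha_t\ip{q_k}{\tilde S_k-S_t^*}\le4B\delta+B_S\alpha_t\le2B\alpha_t ,
\]
which completes the proof. \qed

\end{document}
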